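# Capturing the Flag without Verifying: Rewinding Attacks on Proof-of-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof-of-Learning (PoL) pays a prover to train a model and relies on verifiers to replay a few stages of the training. To keep verifiers from idling, the *capture-the-flag* (CTF) protocol lets the prover secretly pick one of three random seeds for each stage, and rewards the verifiers who name it. Its analysis presumes that naming the seed takes a replay. We ask whether this is so.

We show that the seed can be read by running the end of a stage backward. Consider SGD on bounded, $L$-smooth, possibly nonconvex losses, with step size below $1/L$, where each step lowers the loss of its own batch by at least $\Delta$ in expectation. With independent batches, $O(\Delta^{-2}\log\frac1\delta)$ backward steps give error probability $\delta$, whatever the dimension and the length of the stage. With random reshuffling, a fixed batch size and a bounded $d$-dimensional domain, $\tilde O(d\Delta^{-2})$ steps suffice once an epoch is twice that long. For batch size one and constant error, both bounds are optimal in the number of examples read, the second up to logarithms. For momentum methods such as Adam, run in exact arithmetic with the optimizer state in the checkpoint, we need only bounded gradients whose variance is bounded below. The cost is then independent of the dimension even under reshuffling, once epochs are long enough.

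On each of these task classes, with fixed parameters and exact arithmetic, honest CTF verification is a Nash equilibrium only if payments range over $e^{\Omega(\sqrt l)}$ times the cost of a stage, where $l$ is the number of steps in an epoch.

**Keywords:** blockchain, mechanism design, Proof-of-Learning, Verifier's Dilemma, stochastic gradient descent

## 1 Introduction

A blockchain that accepts model training as useful work needs someone to check the training. Zhao et al. [1] showed that a small random audit deters a rational prover. Their mechanism cuts the training into *stages*, derives the batches of each stage from a public seed, and has verifiers replay a few stages between the posted checkpoints.

A successful deterrent leaves the verifiers with no fraud to find, and so with no reason to look. This is the Verifier's Dilemma [2]. The CTF protocol of [1] answers it with *safe deviations*. Every stage has one normal seed and two flag seeds, and the prover commits to a secret choice among them. The verifiers receive the checkpoints at both ends of the stage and are paid according to whether they name the seed. Such a design needs three properties:

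1. **Safety:** a flag does not damage the model.
2. **Visibility:** a verifier who replays the stage finds the flag.
3. **Costliness:** a verifier who does much less work does not.

The third property enters [1] through the threat model, in which a verifier either replays a stage or learns nothing about it. Yet choosing among three known seeds is only a hypothesis test, and it need not cost as much as reproducing a checkpoint.

> ***The Price of a Flag***
>
> Given the checkpoints of a stage and three candidate seeds, how much work does it take to tell which seed was used?

For broad classes of tasks, we find that the price **does not grow with the length of the stage**. The reason is that SGD has a direction of time. Just before a step, its batch looks like a random batch. Just after the step, the batch has an unusually low loss. If we rewind from the final checkpoint with the right seed, we meet each batch at the moment of its low loss. With a wrong seed, the next batch to be undone has had no influence on the current weights, and it looks ordinary.

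Our contributions are as follows.

1. For plain SGD on bounded smooth losses, with $\eta L<1$ and expected own-batch decrease at least $\Delta$, we give a rewinding test with **provable power**. It needs no convexity. Its depth is dimension-free for independent batches, and nearly linear in the dimension under reshuffling. (Section 4)
2. For momentum methods in exact arithmetic, with bounded and noisy gradients, we give a test that needs **no smoothness and no bound on the dimension**, even under reshuffling with long epochs. (Section 5)
3. On these tasks, we show that long epochs destroy the honest equilibrium under **every bounded payment rule**. (Section 6.1)
4. For plain SGD with batch size one, we prove **matching lower bounds** on the number of examples read. The longest stage that a flag can protect has $\Theta(\Delta^{-2})$ steps for independent batches and $\tilde\Theta(d\Delta^{-2})$ steps under reshuffling. The condition $\eta L<1$ is also necessary. (Section 6.2)

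All proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Incentives for Verifiers

PoL was introduced by Jia et al. [3]. TrueBit [4] motivates verifiers by planting errors, and the CTF protocol [1] replaces those errors with harmless changes of seed. SEDULity [5] adopts CTF, and Zhao, Chen and Zhou [6] combine flags with peer prediction. A recent survey [7] remarks that elicitation guarantees must be recomputed if an agent can copy a report or acquire a cheaper signal. We construct such a signal from the checkpoint itself. It almost always equals the honest report, which is why a better payment rule cannot help.

### 2.2 Detecting the Order of Training Data

The closest tests are those of Choi, Shavit and Duvenaud [8] and Kuditipudi et al. [9]. Both use the observation that a model fits recent data better. The first detects which segment of training an example belongs to, and needs at least two checkpoints per epoch. The second correlates likelihoods with the training order and has exact control of false positives. In both works, the ability to detect the true order is established by experiment. Our tests require more access. To our knowledge, they are the first with a detection guarantee for general nonconvex training (Table 1).

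| | Choi et al. [8] | Kuditipudi et al. [9] | This paper |
|---|---|---|---|
| Evaluates | Losses at checkpoints | Likelihoods of a derived model | Losses or gradients on a rewound path |
| Detection power | Empirical | Empirical | Proved under Definition 1 or 3 |
| Lower bound on data read | None | None | Matching, for plain SGD |

*Table 1: Tests of the training order.*

### 2.3 Reversing Gradient Descent

Several of our tools are borrowed. Jia et al. [3] considered inverse gradient steps as a way for a *prover* to forge a history. Inversion by fixed-point iteration is used for residual networks [10], and Maclaurin et al. [11] reversed momentum SGD to compute hypergradients. Reading the direction of time from dissipation is a theme of stochastic thermodynamics [12], and Ziyin et al. [13] study the irreversibility of training to leading order in the step size. We control reshuffling bias by uniform convergence, as Shamir [14] did in optimization. One of the two terms in our momentum statistic is the inner-product test from tracing attacks [15].

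## 3 Preliminaries

### 3.1 Modeling of ML Training Tasks

There are $n$ examples, and a *batch* is an $m$-subset of $[n]$. We write $\mathbb E_b$ for the average over all batches. A stage has $\tau$ steps, and a seed determines its *schedule* $(b_1,\dots,b_\tau)$. We consider two sampling schemes.

- **Independent sampling:** the batches are independent and uniform.
- **Reshuffling**, as in [1]: $n=lm$, and the stage consists of whole epochs. Each epoch is a fresh uniformly random ordered partition of $[n]$ into $l$ batches.

Under independent sampling we set $l=\tau$. We treat the pseudorandom generator as ideal. Thus the three candidate schedules are independent of each other, of the earlier training, and of the prover's choice among them.

Let $\ell_i$ be the loss of example $i$ and $\eta$ the step size. Put
$$f_b=\frac1m\sum_{i\in b}\ell_i,\qquad F=\mathbb E_b f_b,\qquad T_b w=w-\eta\nabla f_b(w).$$

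**Definition 1 (Smooth task).** An SGD task is *smooth*, with parameter $q\in(0,1)$ and *gain* $\Delta>0$, if the initial weights lie in a closed convex set $K\subseteq\mathbb R^d$ such that:

1. every $\ell_i$ takes values in $[0,1]$ on $K$;
2. every $\nabla\ell_i$ is $L$-Lipschitz on $K$, and $\eta L\le q$;
3. every $T_b$ maps $K$ into $K$;
4. $\mathbb E_b[f_b(w)-f_b(T_bw)]\ge\Delta$ for all $w\in K$.

Conditions 2 and 3 give the usual descent inequality
$$f_b(w)-f_b(T_bw)\ge\tfrac\eta2\|\nabla f_b(w)\|^2.\tag{1}$$
For compact $K$, Condition 4 therefore holds with some $\Delta>0$ unless one point is stationary for all batches at once. The definition covers ordinary nonconvex models.

**Proposition 1.** *Fix a feedforward network with tanh hidden units and an affine softmax output layer, its initial weights, a bounded input domain, a weight decay $\lambda>0$, a batch size $m$, and $\pi\in(0,\frac12]$. Consider any dataset with $n\ge2m$ in which some class has frequency in $[\pi,1-\pi]$. For every sufficiently small step size, cross-entropy training is a smooth task after rescaling. The set $K$ is a product of balls. Neither $K$, $q$, $\Delta$ nor the bound on the step size depends on the dataset.*

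The proof is in Appendix A.1.

### 3.2 The Capture-the-Flag Protocol

The *type* of a stage is Normal, $F_1$ or $F_2$, according to the seed used. The verifiers audit $\alpha$ random stages and receive the checkpoints $W_{t-1},W_t$ of each audited stage $t$.

An honest verifier first replays the normal seed. If the result is not $W_t$, she replays a random flag seed. She reports that flag on a match, and the other flag otherwise. In [1], agreement with the quorum earns $R_1$ on a flag and $0$ on a normal stage, and disagreement costs $2R_1$.

The mechanism is called *$\epsilon$-VIS* (verifier incentive-secure) if, whenever the prover is honest with probability above $1-\epsilon$, honest verification is exactly the behavior that earns positive expected utility on a stage.

### 3.3 Threat Model

Our attacker is a single rational verifier. She has no partners and sees only what the protocol gives her. Unlike the verifiers of [1], she may perform a computation other than a replay.

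We count *evaluations*. An evaluation is one batch loss or gradient, together with the accompanying vector operations, including a projection onto $K$. A replay takes $\tau$ evaluations and costs $C$. As in [1], hashing and seed expansion are not charged.

**Definition 2 (Reliable test).** A test takes a checkpoint $W$ and a schedule. It is *$\delta$-reliable* if it:

- accepts with probability at least $1-\delta$ when $W$ was produced by training with that schedule;
- rejects with probability at least $1-\delta$ when $W$ is independent of the schedule.

The probabilities include the randomness of the schedule. For smooth tasks we require $W\in K$. Throughout, $0<\delta\le\frac12$.

## 4 Basic Attack for Plain SGD

### 4.1 The Rewinding Test

The test is shown in Algorithm 1. Before undoing a step, it compares the scheduled batch with a random decoy. For a depth $r\le\tau$, set
$$\varepsilon=\frac{(1-q)^r}{4r^2},\qquad J=\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/q)}\right\rceil .$$

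> **Algorithm 1: Rewinding test for plain SGD**
>
> 1. Set $v_\tau:=W$ and $S:=0$.
> 2. For $s=\tau,\tau-1,\dots,\tau-r+1$:
>    - Draw a uniform batch $a_s$, and add $f_{a_s}(v_s)-f_{b_s}(v_s)$ to $S$.
>    - Starting from $x:=v_s$, repeat $x:=\mathrm{Proj}_K(v_s+\eta\nabla f_{b_s}(x))$ a total of $J$ times.
>    - Set $v_{s-1}:=x$.
> 3. Accept if and only if $S\ge r\Delta/2$.

The test reads $2r$ batches and makes $r(J+2)$ evaluations, which is $O(r^2)$ for fixed $q$.

### 4.2 Independent Sampling

**Theorem 1 (Main Theorem).** *For every smooth task under independent sampling, Algorithm 1 is $\delta$-reliable if*
$$16\Delta^{-2}\ln(1/\delta)\le r\le\tau .$$

The proof is in Appendix A.2. It rests on an exact identity along the true trajectory:
$$\sum_s\big[F(w_s)-f_{b_s}(w_s)\big]=\sum_s\big[F(w_{s-1})-f_{b_s}(T_{b_s}w_{s-1})\big]+F(w_\tau)-F(w_{\tau-r}).$$
Each bracket on the right has conditional mean at least $\Delta$, and the boundary term is at most $1$ in absolute value. No Taylor expansion is involved, so the weights may travel arbitrarily far within $K$ during the $r$ steps. Under a wrong seed, $S$ is a martingale in reverse time.

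### 4.3 Random Reshuffling

Near the end of a shuffled epoch, the weights are correlated with the set of examples still unused. This can cancel the signal, and we have to rewind further.

Let $H=\ln|\mathcal N|$, where $\mathcal N\subseteq K$ is a smallest set with the following property. For each $w\in K$ there is $w'\in\mathcal N$ such that, for all $b$,
$$|f_b(w)-f_b(w')|\le\frac\Delta{16},\qquad |f_b(T_bw)-f_b(T_bw')|\le\frac\Delta{16}.$$

**Theorem 2.** *For every smooth task under reshuffling, Algorithm 1 is $\delta$-reliable if*
$$128\,m\Delta^{-2}\big(H+\ln(2r/\delta)\big)\le r\le l/2 .$$
*If $K$ has diameter $D$, then $H\le d\ln\big(1+64D\sqrt{2/\eta}\,/\Delta\big)$.*

The proof is in Appendix A.3. The required depth does not depend on $n$. For a network as in Proposition 1, the price of a flag therefore stays bounded as the dataset grows.

**Remark 1.** Both proofs use less than honest training. For acceptance, it is enough that $W=w_\tau$ for points $w_{\tau-r},\dots,w_\tau\in K$ with
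$$\|w_s-T_{b_s}w_{s-1}\|\le\varepsilon\sqrt{2\eta},$$
where each $w_s$ is determined by $b_1,\dots,b_s$ and by randomness independent of the schedule. So the prover may round her iterates, at a precision that does not depend on $\tau$. Moreover, only her last $r$ steps need to be genuine.

## 5 Dimension-Free Attack for Momentum Methods

The mechanism of [1] is intended for general stochastic optimization. If the optimizer keeps a state, the checkpoints must contain it for a replay to be possible. We show that this state makes the flag readable under much weaker assumptions.

**Definition 3 (Momentum task).** A checkpoint is a triple $(w,p,y)$, updated in exact arithmetic by
$$\begin{aligned}p_s&=\beta p_{s-1}+(1-\beta)\,g_{b_s}(w_{s-1}),\\ y_s&=\beta' y_{s-1}+(1-\beta')\,g_{b_s}(w_{s-1})^2,\\ w_s&=\omega_s w_{s-1}-\Psi_s(p_s,y_s).\end{aligned}\tag{2}$$
Here $\beta,\beta'\in(0,1)$, $\omega_s\ne0$, the square is coordinatewise, and $g_b,\Psi_s$ are arbitrary known measurable maps. We assume that $\|p_0\|\le1$, that $\|g_b(w)\|\le1$ everywhere, and that
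$$\mathbb E_b\|g_b(w)-\mathbb E_{b'}g_{b'}(w)\|^2\ge\sigma^2>0$$
at every $w$ that honest training can visit. We write $\nu=(1-\beta)\sigma^2$.

Heavy-ball momentum, Adam and AdamW all have the form (2), with $\Psi_s$ extended arbitrarily to negative $y$. The maps $g_b$ may be clipped gradients of a ReLU network of any size.

The point $w_{s-1}$ can now be computed from the state at time $s$ without knowing $b_s$. It is natural to correlate $g_{b_s}(w_{s-1})$ with $p_s$. Under reshuffling, a bias shared by the unused examples could cancel this correlation. However, **such a bias is itself a signal**, because it makes $b_s$ resemble $b_{s+1}$. Our statistic detects both effects.

Let $\phi_b=(g_b,\|g_b\|^2)\in\mathbb R^{d+1}$, and let $\hat p_s$ be the projection of $p_s$ onto the unit ball. For independent uniform decoys $a_s,a_s'$, define
$$X_s=\langle\phi_{b_s}-\phi_{a_s},\ \phi_{b_{s+1}}-\phi_{a'_s}\rangle+\frac\nu5\,\langle g_{b_s}-g_{a_s},\ \hat p_s\rangle,\tag{3}$$
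with every function evaluated at $w_{s-1}$.

> **Algorithm 2: Rewinding test for momentum methods** ($r$ even)
>
> 1. Set $(w_\tau,p_\tau,y_\tau):=W$ and $S:=0$.
> 2. For $s=\tau,\tau-1,\dots,\tau-r+1$:
>    - Set $w_{s-1}:=(w_s+\Psi_s(p_s,y_s))/\omega_s$.
>    - If $\tau-s$ is odd, add $X_s$ to $S$.
>    - Solve (2) for $p_{s-1}$ and $y_{s-1}$.
> 3. Accept if and only if $S\ge r\nu^2/40$.

**Theorem 3.** *For every momentum task, Algorithm 2 makes at most $5r/2$ evaluations. It is $\delta$-reliable if*
$$2^{18}\nu^{-4}\ln(1/\delta)\le r\le\tau$$
*and, in the case of reshuffling, $l\ge240\,mr/\nu^2$.*

The proof is in Appendix A.4. Neither the dimension nor the step size appears in the bound.

## 6 Theoretical Incentive Security Analysis

### 6.1 Return of the Verifier's Dilemma

A *rewinding verifier* tests $W_t$ against all three schedules. If exactly one test accepts, she reports that type. Otherwise she reports Normal.

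**Theorem 4.** *Suppose that a task has a $\delta$-reliable test that makes at most $\tau/6$ evaluations.*

1. *Consider any payment rule based on the protocol's messages, under which a verifier's total payment lies in an interval of length $\Pi$. If honesty of all parties is a Nash equilibrium, then $\Pi\ge C/(14\delta)$.*
2. *With the rewards of [1] and $R_1<C/(42\delta)$, the mechanism is not $\epsilon$-VIS for any $\epsilon>0$.*

**Corollary 1.** *Assume exact arithmetic and let $l\to\infty$. For smooth tasks with fixed $m,q,\Delta$, and bounded $H$ in the case of reshuffling, an honest equilibrium requires $\Pi\ge Ce^{\Omega(\sqrt l)}$. For momentum tasks with fixed $m,\nu$, it requires $\Pi\ge Ce^{\Omega(l)}$.*

One might hope that rewinding is just a faster way to verify. It is not, since the tests never look at $W_{t-1}$.

**Proposition 2.** *Under the hypotheses of Theorem 1 or 2, suppose that all $n_v$ verifiers rewind with depth $r$. A prover who executes only the last $r$ steps of each stage, an $r/\tau$ fraction of the work, passes the audit unanimously with probability at least $1-3\alpha n_v\delta$.*

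These three statements are proved in Appendix A.5. They do not affect the prover-side guarantees of [1], which assume that verifiers replay. They show that CTF fails to supply that assumption on these tasks.

### 6.2 Optimality of the Attack

We now ask how long a stage a flag can protect. Let $m=1$, let the type be uniform, and draw the dataset from a known distribution. The verifier sees both checkpoints and all three schedules, and has unlimited computing power. She may adaptively *open* examples, learning the entire loss function of each.

Call such a distribution *hard* if both of the following hold:

- The three candidate endpoints are distinct with probability at least $0.9$, so that replay finds the flag.
- Every verifier who opens at most $\tau/400$ examples names the type with probability at most $\frac12$.

**Theorem 5.** *There is an absolute constant $\Delta_0>0$ such that, for all $\Delta\le\Delta_0$:*

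1. *Under independent sampling, there is a hard distribution of one-dimensional convex smooth tasks with $q=\frac12$, gain $\Delta$, and $\tau=\Omega(\Delta^{-2})$.*
2. *Under reshuffling, for every $d\ge3$ there is a hard distribution of $d$-dimensional smooth tasks with $q=\frac12$, gain $\Delta$, $H=O(d\ln(d/\Delta))$, and $\tau=n=\Omega(d\Delta^{-2}/\ln d)$.*

Conversely, take $\delta=0.1$ in Theorem 1 or 2. The rewinding verifier opens at most $6r$ examples and succeeds with probability at least $0.7$. If the stage or epoch is too short for the theorem to apply, then a full replay opens at most $6r$ examples. Hence every hard distribution has $\tau<2400r$.

The longest protectable stage therefore has $\Theta(\Delta^{-2})$ steps under independent sampling. Under reshuffling, among tasks with $H=O(d\ln(d/\Delta))$, it has $\tilde\Theta(d\Delta^{-2})$ steps. **Reshuffling buys a factor of the dimension and, up to logarithms, no more.**

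The restriction on the step size is sharp as well.

**Proposition 3.** *For every $\tau$ there is a distribution of two-dimensional convex tasks, under independent sampling, that satisfy Definition 1 with $\Delta=\frac18$ except that $\eta L=1$. On these tasks, every verifier who opens at most $\tau/400$ examples errs with probability at least $\frac18$.*

Both results are proved in Appendix A.6.

## 7 Discussion

A safe deviation certifies that the verifier knows the seed. On the tasks studied here, that knowledge is available from a bounded number of steps at the end of the stage, while the cost of checking the stage grows with its length.

Our results have several limits. The constants are worst-case, and we report no experiments, so we make no claim about the particular training runs in [1]. The bound of Theorem 2 does not reach plain shuffled SGD with more parameters than examples, and Theorem 5 shows that no guarantee under Definition 1 alone can. Theorem 3 does reach that regime, but it needs exact arithmetic. Our optimality results count examples opened, whereas Algorithm 1 makes quadratically many evaluations.

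The attack also suggests a countermeasure. An honest verifier needs only $W_{t-1}$ and the *hash* of $W_t$, while rewinding needs $W_t$ itself. A protocol could withhold $W_t$ until the reports are committed, and avoid auditing adjacent stages at the same time. This moves CTF toward proofs of independent execution [16], in which a verifier must produce the computed states herself. We leave the security analysis of that variant open.

## References

[1] Z. Zhao, Z. Fang, X. Wang, X. Chen, H. Su, H. Xiao, Y. Zhou. Proof-of-Learning with Incentive Security. arXiv:2404.09005.

[2] L. Luu, J. Teutsch, R. Kulkarni, P. Saxena. Demystifying Incentives in the Consensus Computer. CCS, 2015.

[3] H. Jia et al. Proof-of-Learning: Definitions and Practice. IEEE S&P, 2021.

[4] J. Teutsch, C. Reitwießner. A Scalable Verification Solution for Blockchains. 2017.

[5] W. Cao, M. Doger, S. Ulukus. SEDULity: A Proof-of-Learning Framework for Distributed and Secure Blockchains with Efficient Useful Work. arXiv:2512.13666.

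[6] Z. Zhao, X. Chen, Y. Zhou. It Takes Two: A Peer-Prediction Solution for Blockchain Verifier's Dilemma. arXiv:2406.01794.

[7] Z. Zhao. SoK: Economics for Decentralization. arXiv:2612.45046.

[8] D. Choi, Y. Shavit, D. Duvenaud. Tools for Verifying Neural Models' Training Data. arXiv:2307.00682.

[9] R. Kuditipudi, J. Huang, S. Zhu, D. Yang, C. Potts, P. Liang. Blackbox Model Provenance via Palimpsestic Membership Inference. arXiv:2510.19796.

[10] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible Residual Networks. ICML, 2019.

[11] D. Maclaurin, D. Duvenaud, R. P. Adams. Gradient-based Hyperparameter Optimization through Reversible Learning. ICML, 2015.

[12] C. Jarzynski. Equalities and Inequalities: Irreversibility and the Second Law of Thermodynamics at the Nanoscale. Annual Review of Condensed Matter Physics, 2011.

[13] L. Ziyin, Y. Ren, A. Levine, I. Chuang. Thermodynamic Irreversibility of Training Algorithms. arXiv:2605.21933.

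[14] O. Shamir. Without-Replacement Sampling for Stochastic Gradient Methods. NeurIPS, 2016.

[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust Traceability from Trace Amounts. FOCS, 2015.

[16] J. Koch, C. Reitwießner. A Predictable Incentive Mechanism for TrueBit. arXiv:1806.11476. The notion is credited there to J. Drake (2018).

## Appendix A: Omitted Proofs

We use the Azuma–Hoeffding inequality in the following form. Suppose that a martingale starts at $0$ and has $N$ increments, each of which lies, given the past, in an interval of length $c$. Then its final value is at least $x>0$ with probability at most $\exp(-2x^2/(Nc^2))$. The same bound holds for the lower tail.

### A.1 Proof of Proposition 1

Let $w^{(j)}$ be the parameters of layer $j$. The inputs, the function tanh, its derivative, and the gradient of cross-entropy in the logits are all bounded. By backpropagation, the gradient of cross-entropy in $w^{(j)}$ has norm at most some $G_j$ that depends only on norm bounds for the later layers.

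Going from the last layer to the first, set $\rho_j=\max\{G_j/\lambda,\|w_0^{(j)}\|\}$. Let $K$ be the product of the balls of radii $\rho_j$. If $\eta\lambda\le1$, then $K$ is invariant, because $(1-\eta\lambda)\rho_j+\eta G_j\le\rho_j$.

By compactness there are $B,L,\kappa>0$, independent of the dataset, such that on $K$ all regularized losses lie in $[0,B]$ and are $L$-smooth, and all softmax probabilities lie in $[\kappa,1-\kappa]$. Take $\eta\le\min\{1/\lambda,1/(2L)\}$.

Consider the partial derivative with respect to the output bias of the given class. Apart from a weight-decay term common to all examples, it is at most $-\kappa$ on that class and at least $\kappa$ elsewhere. Its variance over examples is thus at least $4\kappa^2\pi(1-\pi)$. Averaging over a uniform batch multiplies the variance by $\frac{n-m}{m(n-1)}\ge\frac1{2m}$. By (1), the expected decrease is at least $\eta\kappa^2\pi(1-\pi)/m$.

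Finally, divide the losses by $B$ and multiply $\eta$ by $B$. This leaves the updates unchanged and gives a smooth task with $q=\frac12$. ∎

### A.2 Proof of Theorem 1

Sums over $s$ run from $\tau-r+1$ to $\tau$. We work under the weaker hypothesis of Remark 1.

**Lemma 1.** *If $W=w_\tau$ as in Remark 1, then*
$$S\ge\sum_s\big[F(w_{s-1})-f_{b_s}(T_{b_s}w_{s-1})\big]+\sum_s\big[f_{a_s}(w_s)-F(w_s)\big]-2.\tag{4}$$

*Proof.* By (1) and boundedness, $\|\nabla f_b\|\le\sqrt{2/\eta}$ on $K$. So a step has length at most $\sqrt{2\eta}$, and a displacement of $e\sqrt{2\eta}$ changes any batch loss by at most $2e$.

Let $e_j=\|v_{\tau-j}-w_{\tau-j}\|/\sqrt{2\eta}$, so that $e_0=0$. Fix $s=\tau-j$ and put
$$A=\|v_s-T_{b_s}w_{s-1}\|\le(e_j+\varepsilon)\sqrt{2\eta}.$$
We have $w_{s-1}=\mathrm{Proj}_K(T_{b_s}w_{s-1}+\eta\nabla f_{b_s}(w_{s-1}))$, and projection is nonexpansive. Hence an inner iteration turns a distance $E$ from $w_{s-1}$ into a distance of at most $A+qE$.

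The initial distance is at most $A+\sqrt{2\eta}$, so the final distance is at most $A/(1-q)+q^J\sqrt{2\eta}$. Since $q^J\le\varepsilon$,
$$e_{j+1}\le\frac{e_j+2\varepsilon}{1-q},\qquad\text{and so}\qquad e_j\le\frac{2j\varepsilon}{(1-q)^j}\le\frac j{2r^2}.$$

Let $S^*=\sum_s[f_{a_s}(w_s)-f_{b_s}(T_{b_s}w_{s-1})]$. Then
$$|S-S^*|\le\sum_{j=0}^{r-1}(4e_j+2\varepsilon)\le\frac{r-1}r+\frac1{2r}\le1 .$$
Finally, $S^*$ equals the two sums in (4) plus $F(w_\tau)-F(w_{\tau-r})$, which is at least $-1$. ∎

**(i) The true schedule.** Reveal $b_s$ and then $a_s$, in increasing order of $s$. Each of the $2r$ brackets in (4) lies, given the past, in an interval of length $1$. Those in the first sum have conditional mean at least $\Delta$, by Condition 4. Those in the second sum have conditional mean $0$.

Thus $S\ge r\Delta-2+M$, where $M$ is a martingale with $2r$ such increments. Since $\Delta\le1$, we have $r\Delta\ge16\ln2>8$. Rejection therefore forces $M\le-r\Delta/4$, which has probability at most $e^{-r\Delta^2/16}\le\delta$.

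**(ii) An independent schedule.** Condition on $W$, and reveal $a_s$ and $b_s$ in decreasing order of $s$. The point $v_s\in K$ depends only on $W$ and $b_{s+1},\dots,b_\tau$. Hence
$$S=\sum_s\big[f_{a_s}(v_s)-F(v_s)\big]+\sum_s\big[F(v_s)-f_{b_s}(v_s)\big]\tag{5}$$
is a martingale with $2r$ increments of range $1$. Acceptance has probability at most $e^{-r\Delta^2/4}\le\delta$. ∎

### A.3 Proof of Theorem 2

Let $R_j$ be the set of examples in the last $j$ batches. It is a uniform subset of size $jm$. For a function $\psi$ from batches to $[0,1]$, let $\psi[R]$ be its average over the batches contained in $R$. Then $\mathbb E\,\psi[R_j]=\mathbb E_b\psi(b)$.

Replacing one element of $R_j$ changes $\psi[R_j]$ by at most $1/j$. Reveal the elements of $R_j$ one at a time. Two possible values of the next element can be coupled by transposing them, after which the completed sets differ by at most one replacement. So the Doob martingale has $jm$ increments of range $1/j$, and
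$$\Pr\big[\psi[R_j]-\mathbb E_b\psi(b)\ge x\big]\le e^{-2jx^2/m}.$$

Put $\Lambda=H+\ln(2r/\delta)$ and $x_j=\sqrt{m\Lambda/(2j)}$. Let $\psi_w(b)$ be either $f_b(T_bw)$ or $f_b(w)$. For either choice, take a union bound over $\mathcal N$ and $j\le r$. With probability at least $1-\delta/2$,
$$\psi_w[R_j]-\mathbb E_b\psi_w(b)\le x_j+\Delta/8\qquad\text{for all }w\in K,\ 1\le j\le r.\tag{6}$$
The hypothesis on $r$ gives
$$\sum_{j=1}^r(x_j+\Delta/8)\le\sqrt{2m\Lambda r}+r\Delta/8\le r\Delta/4.\tag{7}$$

**(i) The true schedule.** Take $\psi_w(b)=f_b(T_bw)$. Given the past, $b_s$ is a uniform batch in $R_j$, where $j=\tau-s+1$. On the event (6), the first bracket in (4) has conditional mean
$$F(w_{s-1})-\psi_{w_{s-1}}[R_j]\ge\Delta-x_j-\Delta/8.$$
Let $M$ be the martingale obtained by centering all brackets in (4). On the event (6), inequality (7) gives $S\ge3r\Delta/4-2+M$. As $r\Delta\ge16$, rejection then forces $M\le-r\Delta/8$. This has probability at most $e^{-r\Delta^2/64}\le e^{-2\Lambda}\le\delta/2$.

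**(ii) An independent schedule.** Take $\psi_w(b)=f_b(w)$. In reverse time, $b_s$ is a uniform batch outside $R_j$, where now $j=\tau-s$. The conditional mean of $F(v_s)-f_{b_s}(v_s)$ is $0$ for $j=0$. For $j\ge1$ it equals
$$\frac j{l-j}\big(\psi_{v_s}[R_j]-F(v_s)\big),$$
and $j\le l/2$. On the event (6), the conditional means in (5) therefore sum to at most $r\Delta/4$. Acceptance then forces the centered martingale to reach $r\Delta/4$. This has probability at most $e^{-r\Delta^2/16}\le\delta/2$.

In both cases, adding the failure probability of (6) gives an error of at most $\delta$.

**(iii) The bound on $H$.** Each $f_b$ is $\sqrt{2/\eta}$-Lipschitz and each $T_b$ is $2$-Lipschitz. So a Euclidean net of radius $\rho=\Delta/(32\sqrt{2/\eta})$ has the required property. By the volume bound, $K$ contains such a net of size at most $(1+2D/\rho)^d$. ∎

### A.4 Proof of Theorem 3

Rewinding takes $r$ evaluations, and each of the $r/2$ terms $X_s$ takes three more. Since $\|\phi_b-\phi_{b'}\|^2\le5$ and $\nu\le1$, we always have $|X_s|\le6$. A martingale with $r/2$ increments of range $12$ deviates by $r\nu^2/80$ in a given direction with probability at most
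$$\exp(-r\nu^4/230400)\le\delta.\tag{8}$$

**(i) The true schedule.** The algorithm recovers the true states. They satisfy $\|p_s\|\le1$, so $\hat p_s=p_s$.

Fix $s$ with $\tau-s$ odd. Condition on the training through step $s-1$ and on the decoys with smaller index. This determines $w_{s-1}$, $p_{s-1}$, and all earlier terms $X_{s-2},X_{s-4},\dots$. Under either sampling scheme, the remaining $j=\tau-s+1\ge2$ batches are exchangeable. Below, $\mathbb E$ is this conditional expectation, and all functions are evaluated at $w_{s-1}$. Define the bias
$$z=(z_1,z_2)=\mathbb E\,\phi_{b_s}-\mathbb E_b\phi_b\in\mathbb R^d\times\mathbb R .$$

The first term of (3) has mean $\|z\|^2+c$, where
$$c=\mathbb E\langle\phi_{b_s}-\mathbb E\phi_{b_s},\ \phi_{b_{s+1}}-\mathbb E\phi_{b_s}\rangle.$$
By exchangeability and $\|\phi_b\|^2\le2$,
$$0\le\mathbb E\Big\|\sum_{i=s}^\tau(\phi_{b_i}-\mathbb E\phi_{b_s})\Big\|^2\le2j+j(j-1)c .$$
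Hence $c\ge-2/(j-1)$.

For the second term, put $u=\mathbb E g_{b_s}$ and $\bar g=\mathbb E_bg_b$, so that $z_1=u-\bar g$. The conditional variance of $g_{b_s}$ is
$$V=\mathbb E_b\|g_b-\bar g\|^2+z_2+\|\bar g\|^2-\|u\|^2\ge\sigma^2-|z_2|-2\|z_1\|.$$
By (2),
$$\begin{aligned}\mathbb E\langle g_{b_s}-g_{a_s},p_s\rangle&=\langle z_1,\beta p_{s-1}+(1-\beta)u\rangle+(1-\beta)V\\&\ge\nu-3\|z_1\|-|z_2|\ \ge\ \nu-\sqrt{10}\,\|z\|.\end{aligned}$$
Combining the two terms and minimizing over $\|z\|$, we get
$$\mathbb EX_s\ge\|z\|^2-\frac{\sqrt{10}\,\nu}5\|z\|+\frac{\nu^2}5-\frac2{j-1}\ge\frac{\nu^2}{10}-\frac2{j-1}.$$

The values of $j-1$ are $1,3,\dots,r-1$. So the conditional means sum to at least $r\nu^2/20-2-\ln r$. From $r\nu^4\ge2^{18}\ln2$ we get $r\nu^2/80\ge5\sqrt r\ge2+\ln r$. The sum is therefore at least $3r\nu^2/80$. By (8), the test rejects with probability at most $\delta$.

**(ii) An independent schedule.** Condition on $W$, on $b_{s+1},\dots,b_\tau$, on the decoys with larger index, and on $a_s'$. This determines the rewound $p_s$ and $w_{s-1}$, and all terms with larger index. Then $X_s=h(b_s)-h(a_s)$ for a fixed function $h$ of oscillation at most $6$.

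Under independent sampling the conditional mean is $0$. Under reshuffling, $b_s$ is a uniform batch conditioned to avoid at most $rm$ examples. Its law is within total variation $m\cdot rm/n=mr/l$ of uniform. So the conditional mean is at most $6mr/l\le\nu^2/40$.

The conditional means thus sum to at most $r\nu^2/80$. By (8), the test accepts with probability at most $\delta$. ∎

### A.5 Proofs of Theorem 4, Corollary 1 and Proposition 2

**Theorem 4.** Let all other parties be honest, and fix an audited stage. Let $W^\theta$ be the endpoint that the schedule of type $\theta$ produces from $W_{t-1}$.

For $\theta'\ne\theta$, run the test for schedule $\theta$ on both $W^\theta$ and $W^{\theta'}$, with the same coins. Except with probability $2\delta$, it accepts the first and rejects the second. Hence $\Pr[W^\theta=W^{\theta'}]\le2\delta$.

An honest verifier reports the true type whenever the true endpoint differs from the other two. So she errs with probability at most $4\delta$. A rewinding verifier errs with probability at most $3\delta$. Their reports therefore differ with probability at most $7\delta$.

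Now let one verifier rewind on the first audited stage and behave honestly elsewhere. Her three tests cost at most $C/2$, while honest verification costs at least $C$. Couple this play with honest play. When the two reports agree, all messages and payments agree. Her expected gain is therefore at least $C/2-7\delta\Pi$, which proves part 1.

For part 2, the payment for one stage lies in $[-2R_1,R_1]$. Rewinding gains at least $C/2-21\delta R_1>0$ over honest verification on that stage. So if honest verification has positive expected utility, rewinding does too, and VIS fails. If honest verification does not have positive expected utility, VIS fails as well. ∎

**Corollary 1.** For smooth tasks, take $r=\lfloor c_0\sqrt l\rfloor$, with $c_0=c_0(q)>0$ small enough that $r(J+2)\le l/6$. For large $l$, Theorem 1 applies with $\delta=e^{-r\Delta^2/16}$, and Theorem 2 applies with $\delta=2r\,e^{H-r\Delta^2/(128m)}$. Both values are $e^{-\Omega(\sqrt l)}$.

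For momentum tasks, let $r$ be the largest even integer not exceeding $\nu^2l/(240m)$. Then $5r/2\le l/6$, and Theorem 3 applies with $\delta=\exp(-2^{-18}\nu^4r)=e^{-\Omega(l)}$.

Since $l\le\tau$, Theorem 4 completes the proof. ∎

**Proposition 2.** In stage $t$, the prover sets $w_{\tau-r}:=W_{t-1}$ and runs the last $r$ steps of her committed schedule. The result satisfies Remark 1 and is independent of the other two schedules. A union bound over the $3\alpha n_v$ tests shows that all reports match her commitment with the stated probability. ∎

### A.6 Proofs of Theorem 5 and Proposition 3

**Lemma 2.** *Let $\xi_i$ be independent uniform signs. Let $A_0,A_1,A_2$ be known index sets of the same size $N$, and let $\theta\in\{0,1,2\}$ be uniform. An algorithm that is given $Y=\sum_{i\in A_\theta}\xi_i$ and adaptively reads at most $k\le N/200$ signs outputs $\theta$ with probability less than $0.44$.*

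*Proof.* The three sets cut the indices into eight cells. Given $\theta$, the law of $(Y,\xi)$ is invariant under permutations within cells. So the probability of every transcript is unchanged if each new query is answered with the next unused sign of its cell. It is therefore enough to consider an algorithm that is handed $Y$ and the list $Z$ of the first $k$ signs of each cell (all of them, in a smaller cell).

Fix $\theta$. Write $Y=U+B$, where $U$ is the sum of the $k'\le4k$ listed signs in $A_\theta$. Let $U'$ be a fresh independent copy of $U$. The law of $(Z,U'+B)$ does not depend on $\theta$.

The law of $B$ is unimodal on its lattice, so a shift by $2$ changes it in total variation by $\max_j\Pr[B=j]\le(N-k')^{-1/2}$. Hence the distance between $(Z,Y)$ and $(Z,U'+B)$ is at most
$$\frac{\mathbb E|U-U'|}{2\sqrt{N-k'}}\le\sqrt{\frac{k'}{2(N-k')}}\le\frac1{\sqrt{98}}.$$
The success probability is at most $\frac13+\frac1{\sqrt{98}}<0.44$. ∎

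All three constructions start at the origin and use the convex, $1$-smooth function
$$u(x)=\begin{cases}(1+x)^2/2,&x\le-\frac12,\\ x/2+3/8,&x\ge-\frac12.\end{cases}$$
On $[-1,1]$ it takes values in $[0,\frac78]$. For a sign $\xi$, a gradient step of size at most $1$ on $u(\xi x)$ preserves $[-1,1]$. In the *linear zone* $[-\frac12,\frac12]$, the gradient of $u(\xi x)$ is exactly $\xi/2$.

**Theorem 5, part 1.** Set $\eta=16\Delta$, $\tau=\lfloor1/(100\eta^2)\rfloor$ and $K=[-1,1]$. The examples come in pairs with losses $u(\xi_ix)$ and $u(-\xi_ix)$, where the $\xi_i$ are hidden independent signs. At each $x$, at least half of the examples have a gradient of magnitude $\frac12$. By (1), the gain is at least $\eta/16=\Delta$.

Take $n$ so large that the $3\tau$ scheduled examples lie in distinct pairs with probability at least $0.99$. Given such schedules, their signs are independent and uniform. By Kolmogorov's maximal inequality, a run leaves the linear zone with probability at most $\tau\eta^2\le0.01$. Otherwise its endpoint is $-\eta Y/2$, where $Y$ is the sum of its signs. By Lemma 2, the verifier succeeds with probability at most $0.44+0.02<\frac12$.

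Two of the three sums coincide with probability $O(\tau^{-1/2})$. So the endpoints are distinct with probability at least $0.9$ when $\Delta_0$ is small. ∎

**Theorem 5, part 2.** The idea is to earn the gain in coordinates whose updates commute, and to store the flag in a separate faint coordinate. Set $\eta=16\Delta$ and
$$h=\max\Big\{\Big\lfloor\frac1\eta\Big\rfloor,\Big\lfloor\frac1{2\eta^2\ln(200d)}\Big\rfloor\Big\},\qquad \tau=n=2h(d-2).$$
Then $n=\Omega(d\Delta^{-2}/\ln d)$. The weights are $(x_1,\dots,x_{d-2},y,z)\in K=[-1,1]^d$.

Example $i$ has a public coordinate $c_i\in[d-2]$, a public sign $\zeta_i$, and a hidden independent sign $\xi_i$. Each pair $(c,\zeta)$ occurs exactly $h$ times.

Let $\mu=1/(16n)$ and $z_s=-s\eta\mu/2$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[z_{n/2-1},\infty)$ and $0$ on $(-\infty,z_{n/2}]$. Define
$$\ell_i=u(\zeta_ix_{c_i})+\mu\,u(z)+\mu'\chi(z)\,u(\xi_iy).$$
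Take $\mu'\in(0,\mu]$ so small that $\ell_i$ is $1$-smooth and the update of $z$ stays in $[-1,1]$. This is possible because the last two terms do not involve $x$, and $\chi'$ is supported in $[-\frac12,0]$.

The losses lie in $[0,1]$, and $K$ is invariant. As in part 1, the $x$-coordinates give a gain of at least $\Delta$. The bound on $H$ follows from Theorem 2 with $D=2\sqrt d$.

*The coordinates $x$.* Within the linear zone, each $x_c$ is $\eta/2$ times a uniform $\pm1$ bridge of length $2h$. To leave the zone, the bridge must reach $\pm t$, where $t=\lfloor1/\eta\rfloor+1$. This is impossible if $h<t$. Otherwise $h$ equals the second term of its definition, and the reflection principle bounds the probability by
$$2\binom{2h}{h+t}\Big/\binom{2h}h=2\prod_{i=1}^t\Big(1-\frac t{h+i}\Big)\le2e^{-t^2/(2h)}\le\frac1{100d}.$$
So, with probability at least $0.99$ over a schedule, the epoch ends at $x=0$. This event does not involve the hidden signs.

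*The coordinates $y$ and $z$.* Since $\chi'(z_s)=0$ for all $s$, the coordinate $z$ equals $z_s$ after $s$ steps, for every schedule. The coordinate $y$ stays in the linear zone and moves only during the first $n/2$ steps. It ends at
$$-\frac{\eta\mu'}2\sum_{i\in A_\theta}\xi_i,$$
where $A_\theta$ is the first half of the schedule. Lemma 2 with $N=n/2$ bounds the verifier's success probability by $0.44+0.01<\frac12$.

The sums over $A_\theta$ and $A_{\theta'}$ coincide with probability at most $|A_\theta\triangle A_{\theta'}|^{-1/2}$. By Chebyshev's inequality, this symmetric difference has size at least $n/4$ with probability $1-O(1/n)$. As $n\ge2\lfloor1/\eta\rfloor$, the endpoints are distinct with probability at least $0.9$ when $\Delta_0$ is small. ∎

**Proposition 3.** Let $K=[-1,1]^2$, $\eta=4$ and
$$\ell_i(x,y)=\frac18(x-\zeta_i)^2+\frac1{4\tau}u(\xi_iy).$$
The signs $\zeta_i$ are public and balanced, and the $\xi_i$ are hidden and independent. The losses lie in $[0,1]$, $L=\frac14$, and $K$ is invariant. A step sets $x=\zeta_i$ and does not increase the second term, so the gain is at least $\frac18$. The coordinate $y$ never leaves the linear zone, and it ends at $-Y/(2\tau)$, where $Y$ is the sum of the scheduled hidden signs.

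Take $n$ so large that the $3\tau$ scheduled examples are distinct with probability at least $0.99$. Then, with probability at least $0.24$, they are distinct and the last examples of the three schedules share the same $\zeta$. On this event, $x$ says nothing about the type and Lemma 2 applies. The error probability is at least $0.24\cdot0.56>\frac18$. ∎
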